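# SHARING IS NEARLY FREE AT MOST HORIZONS: A SUM RULE FOR BOUNDED-GAIN LINEAR FORECASTING OF STATIONARY SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compact forecasters apply one temporal map to every phase of a period and to every variable. This restriction is usually defended by assuming that the series evolve alike. We show that, for linear forecasters of bounded gain, the assumption is unnecessary at all but a few time scales. Consider any series with $C$ variables that is second-order stationary from one cycle of $p$ steps to the next. Compare the best shared map with the best map that mixes all phases and variables, both with operator norm at most $B$ and with lookback equal to horizon. The squared gaps in normalized root mean squared error, summed over all dyadic horizons, total at most $2(1+B^2)\log(pC)$. No periodicity, mixing or similarity between variables is required. The proof converts an arbitrary linear forecaster into a shared one through the Fawzi–Renner recovery inequality. A second sum rule shows that the shared map can also be restricted to a fraction $\delta$ of full rank, with total $O((1+B^2)\log(6pC/\delta))$. Both orders are optimal for each fixed $B\ge1$. Without a gain bound, sharing can fail at every dyadic horizon with only two variables.

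## 1 INTRODUCTION

A linear forecaster that reads $L$ steps of $C$ variables and predicts $H$ further steps has $LHC^2$ coefficients. Successful long-term models use far fewer. Channel-independent models give all variables one map and forbid them to read one another (Zeng et al., 2023; Nie et al., 2023). Period-folding models do the same for the phases of a cycle (Lin et al., 2024; Huang et al., 2025). On four hourly benchmarks at long horizons, tying the phases removes a factor of 576 in parameters and costs at most 1.5% in accuracy (Ait Yahia et al., 2026).

StateComp (Anonymous, 2027) makes the underlying hypothesis explicit. The input window holds whatever distinguishes one series from another, and a common rule carries it forward. With a low-rank correction, this gives competitive forecasts from a few hundred parameters or fewer. Its population analysis treats a model in which all predictive directions have the same dynamics by construction. It leaves open when sharing is justified for data that were not built that way.

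We ask how much sharing can lose on an arbitrary stationary series. At one horizon it can lose everything: variables may oscillate at different frequencies, or one may announce the future of another. Our main result is that, under a bound on the gain, such losses cannot persist across scales. Each loss uses up part of an entropy that starts at no more than $\log(pC)$ and never becomes negative.

There are two obstacles. The competitor may exploit arbitrary lagged dependence between variables, so the relevant covariance matrices do not commute. They may also be singular, so perturbing the normal equations gives no uniform bound. We avoid both problems by treating the data as a vector in a tensor product and applying a recovery theorem from quantum information theory. The series and the forecasters remain classical. Our contributions, all for second-order stationary cycle sequences, are as follows:

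- We prove a sum rule for the price of sharing among linear forecasters of gain at most $B$. With lookback equal to horizon, the price reaches $\varepsilon$ at no more than $2(1+B^2)\varepsilon^{-2}\log(pC)$ dyadic horizons. It tends to zero along all horizons if the lookback is at most a fixed multiple of the horizon.
- In the same bounded-gain class, with lookback equal to horizon, we prove a sum rule for maps that are both shared and of reduced rank.
- We show that the count of exceptional horizons is optimal up to a constant for fixed $B\ge 1$, and up to a factor $O(\log(B/\varepsilon))$ in general, once $pC$ exceeds a polynomial in $B/\varepsilon$. We also show that the gain bound cannot be dropped.

## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP

Fix an integer $p\ge1$, which need not be a period of the data. Collect the $p$ phases and $C$ variables of cycle $k$ into $Z_k\in\mathbb R^d$, where $d=pC$. Our standing assumption is that

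$$\Gamma(s)=\mathbb E\,Z_{k+s}Z_k^\top$$

exists and does not depend on $k$. We rescale so that $\operatorname{tr}\Gamma(0)=1$, which measures errors relative to the mean square of the series. No centering is needed, so fixed seasonal profiles are allowed. Every finite dataset gives an example: after a uniformly random cyclic shift, the expectations below are averages over all circular windows.

Put $n=L/p$ and $m=H/p$. The history $X\in\mathbb R^{n\times d}$ has rows $Z_0,\dots,Z_{n-1}$, and the target $Y\in\mathbb R^{m\times d}$ has rows $Z_n,\dots,Z_{n+m-1}$. A linear forecaster $M:\mathbb R^{n\times d}\to\mathbb R^{m\times d}$ has error

$$e(M)=\Big(\frac1m\,\mathbb E\|Y-M(X)\|_F^2\Big)^{1/2}.$$

Its *gain* $\|M\|$ is its operator norm, the largest factor by which it amplifies a perturbation of the input. For example, repeating the average of the last $w$ cycles has gain $\sqrt{m/w}$.

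A forecaster is *shared* if $M(X)=WX$ for some $W\in\mathbb R^{m\times n}$. StateComp's mean profiles, unsmoothed mean contrasts and history correction act on the cycle–phase array in this way. Among forecasters of gain at most $B$, let $e^{\rm full}_B$ be the least error, $e^{\rm sh}_B$ the least error of a shared one, and $e^{\rm sh}_{B,r}$ the least error of a shared one with $\operatorname{rank}W\le r$. The *price of sharing* is

$$\Delta_B(n,m)=e^{\rm sh}_B(n,m)-e^{\rm full}_B(n,m).$$

It includes both the cost of tying coefficients and the cost of ignoring other phases and variables. Both errors are at most one, so the gap in mean squared error is at most $2\Delta_B$.

### 2.2 POOLED COVARIANCE AND SHAPE ENTROPY

Let $\Sigma_n=[\Gamma(i-j)]_{0\le i,j<n}$ be the full second-moment matrix of a window, and let $T_n=[\operatorname{tr}\Gamma(i-j)]_{0\le i,j<n}$ be the pooled one. The error of a shared forecaster depends on the data only through $T_{n+m}$. For $A\succeq0$, write $\eta(A)=-\operatorname{tr}(A\log A)$, with natural logarithms. Define

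$$\Phi(n)=\eta(\Sigma_n)-\eta(T_n),\qquad \mathcal I(n,m)=\Phi(n)+\Phi(m)-\Phi(n+m).$$

We call $S=\Phi(1)=\eta(\Gamma(0))$ the *shape entropy*. It is at most $\log d$, and is smaller when a few profiles account for most of the variation within a cycle.

## 3 MAIN RESULTS

### 3.1 THE PRICE OF SHARED TRANSFER

**Theorem 1 (Sum rule for sharing).** *For every second-order stationary cycle sequence and every $B\ge0$, the following hold.*

*(a) For all $n,m\ge1$,*

$$\Delta_B(n,m)^2\le(1+B^2)\,\frac{\mathcal I(n,m)}m.$$

*(b) Over dyadic horizons with equal lookback,*

$$\sum_{k\ge0}\Delta_B(2^k,2^k)^2\le2(1+B^2)\,S\le2(1+B^2)\log(pC).\tag{1}$$

*(c) Fix $a\ge1$. Let $\Delta^*_K$ be the maximum of $\Delta_B(n,m)$ over all pairs with $n\le am$ and $2^{K-1}<n+m\le2^K$. Then*

$$\sum_{K\ge1}(\Delta_K^*)^2\le8(1+a)(1+B^2)\,S.$$

*In particular, $\Delta_B(n,m)\to0$ as $m\to\infty$ with $n\le am$.*

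The shared forecaster has the same lookback and the same gain bound as its competitor. Part (a) is a certificate for one forecasting task and can be computed from second moments. If $\Gamma(s)=c(s)\Gamma(0)$ for a scalar sequence $c$, then $\Phi(n)=nS$ and the certificate is zero. This recovers the classical case of identical dynamics.

**Interpretation.** Suppose for intuition that the coordinates are independent. Draw a coordinate according to its variance, then draw a frequency from its spectrum. A window of $n$ cycles resolves that frequency to about $1/n$, and $\Phi(n)/n$ plays the role of the remaining uncertainty about the coordinate. A forecast of $n$ more cycles depends on the next binary digit of the frequency. If coordinates need different forecasts, that digit reveals something about which coordinate was drawn. All the digits together reveal at most $S$. The proof in Appendix A does not rely on this picture and allows arbitrary dependence.

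### 3.2 LOW-RANK SHARED TRANSFER

A seasonal pattern with many positions requires a map of high rank when the window holds about one repetition. The next theorem shows that a rank proportional to the window can be needed at only a few scales.

**Theorem 2 (Sum rule for sharing and rank).** *For every second-order stationary cycle sequence, $B\ge0$ and $0<\delta\le1$,*

$$\sum_{k\ge0}\Big[e^{\rm sh}_{B,\lfloor\delta2^k\rfloor}(2^k,2^k)-e^{\rm full}_B(2^k,2^k)\Big]^2\le14(1+B^2)\log\frac{6pC}{\delta}.\tag{2}$$

The map is explicit: project the best shared forecast onto the eigenvectors of $T_n$ whose eigenvalues exceed $1/\delta$. Appendix B proves the theorem and the two corollaries below.

### 3.3 PARAMETER COUNT AND NONLINEAR COMPETITORS

Theorem 1 allows any $p$ and charges only its logarithm. We can therefore let $p$ grow with the window, whether or not the data are seasonal.

**Corollary 1 (Sublinear description).** *Let the original series be second-order stationary. Fix $B\ge0$, $\varepsilon>0$ and $0<\gamma\le1/2$. For $L=H=2^k$, take $p=2^{\lfloor\gamma k\rfloor}$. Outside a set of $k$ of upper density at most $3(1+B^2)\gamma/\varepsilon^2$, the price of sharing at gain $B$ is at most $\varepsilon$. An optimal shared forecaster is determined by the pooled autocorrelations at lags $p,2p,\dots,2L-p$, of which there are fewer than $4L^{1-\gamma}$.*

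**Corollary 2 (Lipschitz competitors).** *If the cycle sequence is also centered Gaussian, Theorems 1 and 2 remain true when $e_B^{\rm full}$ is the least error of all $B$-Lipschitz forecasters, linear or not.*

## 4 RELATED WORK

**Sharing and compact forecasting.** SparseTSF justifies phase sharing through a decomposition into a periodic part and a trend (Lin et al., 2024). StateComp computes the risk of shared transfer with a low-rank correction when uncorrelated directions have a common covariance and conditional-mean rule (Anonymous, 2027). Han et al. (2024) describe channel independence as a trade between capacity and robustness, and Lin et al. (2026) restore differences between variables through a factorized operator. In geostatistics, proportional covariances are known to make the other variables useless for linear prediction (Wackernagel, 1994), and Zhang & Cai (2015) study this comparison in particular spatial models. Theorem 1 places no such structure on the covariance. Zhang et al. (2026) specify the exact channel-shared linear predictor by $L+H-1$ autocorrelations. Corollary 1 needs polynomially fewer and compares with cross-channel maps, but is approximate, assumes bounded gain and excludes some horizons. Barratt et al. (2021) develop methods for fitting low-rank forecasters.

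**Information arguments.** Telescoping a bounded quantity to find a good scale or context is an established idea. It underlies prediction of window averages (Drucker, 2013; Qiao & Valiant, 2019) and prediction with short memory (Sharan et al., 2018). Our main external tool is the theorem of Fawzi & Renner (2015). Combining an information bound with Uhlmann's theorem follows the local transition arguments of quantum communication complexity (Klauck et al., 2007). The operator inequality that gives $\Phi\ge0$ is the reduction criterion (Horodecki & Horodecki, 1999; Cerf et al., 1999). To our knowledge, the link between recovery maps and weight sharing, and the resulting sum rules, are new.

## 5 SHARPNESS

Let $N(d,B,\varepsilon)$ be the largest number of indices $k$ with $\Delta_B(2^k,2^k)\ge\varepsilon$, over all stationary cycle sequences of dimension $d$. Equation (1) gives

$$N(d,B,\varepsilon)\le2(1+B^2)\,\varepsilon^{-2}\log d.$$

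**Theorem 3 (Lower bounds).** *Let $B\ge1$ and $J=\lceil(8B)^4\rceil$. Stationary Gaussian sequences realize each of the following.*

*(a) For every $d\ge2$, the price can equal $1$ at $\lfloor\log_2d\rfloor$ dyadic horizons.*

*(b) Let $\varepsilon_k\in[0,1/\sqrt2]$ be any sequence with $K\ge1$ nonzero terms. One can have $\Delta_B(2^k,2^k)\ge\varepsilon_k$ for all $k$ in a dimension $d$ with*

$$\log d\le\log(2K+2)+\Big\lceil2\sum_k\varepsilon_k^2\Big\rceil\log J.$$

*Hence $N(d,B,\varepsilon)\ge\log d/(32\,\varepsilon^2\log J)$ if $\varepsilon\le1/\sqrt2$ and $d\ge\max(\varepsilon^{-4},J^4)$.*

*(c) If $\varepsilon\le1/8$ and $d\ge(B/\varepsilon)^2$, then*

$$N(d,B,\varepsilon)\ge\frac{B^2\log d}{512\,\varepsilon^2\log(B/\varepsilon)}.$$

*(d) With $d=2$ and no gain bound, the price can be at least $0.9$ at every dyadic horizon.*

For $B=1$, the largest possible sum in (1) therefore lies between $\lfloor\log_2d\rfloor$ and $2.78\log_2d$. Part (b) shows that the exceptional horizons can be placed anywhere and that the square cannot be replaced by a smaller power. Part (c) shows the same for the power of $B$. Appendix C gives the constructions.

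**The rank term.** The term $\log(1/\delta)$ in (2) is attained, up to a constant, by a seasonal example of the kind StateComp analyzes. Let $d=1$ and repeat $g=2^j$ independent standard Gaussians periodically. For dyadic $n=m\ge g$, the map $W=I$ has zero error. The target covariance has $g$ equal nonzero eigenvalues, so a rank-$r$ map has squared error at least $1-r/g$. With $r=\lfloor\delta n\rfloor$, this is at least $1/2$ at the $\lfloor\log_2(1/\delta)\rfloor$ dyadic horizons in $[g,g/(2\delta)]$.

## 6 CONCLUSION

For stationary cycle sequences and linear forecasters of bounded gain, with lookback at most proportional to horizon, shared transfer is nearly optimal outside a number of scales that is logarithmic in the number of phases and variables. This holds however differently the variables behave.

The worst-case bound does not certify the windows of current benchmarks, where 30 cycles span only about five dyadic scales. There one must evaluate the data-dependent bound of Theorem 1(a), and we report no experiments. The results concern approximation by a general shared map. They do not address estimation error or show that a particular bank of seasonal averages suffices. A logarithmic gap remains in the dependence on $B$.

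## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been independently refereed.

## A FROM A RECOVERY MAP TO A SHARED FORECASTER

### A.1 TOOLS

All spaces in this subsection are complex and finite-dimensional. The *marginal* of a vector $x$ on a tensor factor is the partial trace of $xx^*$ over the other factors. Subscripts on operators likewise indicate the factors retained. Complementary marginals of a vector have the same nonzero eigenvalues. The fidelity $F(\alpha,\beta)=\|\alpha^{1/2}\beta^{1/2}\|_1$ is additive over direct sums and satisfies $F(t\alpha,t\beta)=tF(\alpha,\beta)$. A *channel* is a completely positive, trace-preserving map. We use three published results.

**Recovery** (Fawzi & Renner, 2015, Theorem 5.1). Let $\rho\succeq0$ have trace one on $\mathcal A\otimes\mathcal V\otimes\Omega$, and put

$$I_\rho=\eta(\rho_{\mathcal A\Omega})+\eta(\rho_{\mathcal V\Omega})-\eta(\rho_\Omega)-\eta(\rho).$$

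There is a channel $\mathcal R$ from $\Omega$ to $\mathcal V\otimes\Omega$ with $F\big(\rho,(\mathrm{id}\otimes\mathcal R)(\rho_{\mathcal A\Omega})\big)\ge e^{-I_\rho/2}$. In particular, $I_\rho\ge0$.

**Dilation** (Stinespring, 1955). Every channel from $\Omega$ to $\mathcal K$ has the form $\sigma\mapsto\operatorname{tr}_{\mathcal E}(U\sigma U^*)$ for some isometry $U:\Omega\to\mathcal E\otimes\mathcal K$.

**Alignment** (Uhlmann, 1976). Let $x\in\mathcal P\otimes\mathcal K$ and $x'\in\mathcal P'\otimes\mathcal K$ have marginals $\alpha,\alpha'$ on $\mathcal K$, with $\dim\mathcal P\le\dim\mathcal P'$. There is an isometry $J:\mathcal P\to\mathcal P'$ such that

$$\|x'-(J\otimes I)x\|^2=\|x\|^2+\|x'\|^2-2F(\alpha,\alpha').$$

### A.2 ONE REGRESSION PROBLEM

This step does not use stationarity. For a square-integrable real random matrix $A$, put

$$\Phi[A]=\eta\big(\mathbb E\operatorname{vec}(A)\operatorname{vec}(A)^\top\big)-\eta\big(\mathbb EAA^\top\big),\qquad\|A\|_{L^2}^2=\mathbb E\|A\|_F^2.$$

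**Proposition 1 (Conversion to shared weights).** *Let $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{m\times d}$ be square-integrable random matrices, and let $(X;Y)$ be their vertical concatenation. Then $\mathcal I=\Phi[X]+\Phi[Y]-\Phi[(X;Y)]$ is nonnegative. For every linear $M$ with $\|M\|\le B$, there is a real $W$ with $\|W\|\le B$ and*

$$\|Y-WX\|_{L^2}\le\|Y-M(X)\|_{L^2}+\sqrt{(1+B^2)\,\mathcal I}.$$

*Proof.* Let $\Omega$ be the complex span in $L^2$ of the entries of $X$ and $Y$. Put $\mathcal P=\mathbb C^n$, $\mathcal Q=\mathbb C^m$, $\mathcal V=\mathbb C^d$ and $\mathcal K=\mathcal V\otimes\Omega$. Represent the data by

$$x=\sum_{t,i}e_t\otimes e_i\otimes X_{ti}\in\mathcal P\otimes\mathcal K,\qquad y=\sum_{t,i}e_t\otimes e_i\otimes Y_{ti}\in\mathcal Q\otimes\mathcal K.$$

The two errors in the statement are $\|y-(W\otimes I_{\mathcal K})x\|$ and $\|y-(M\otimes I_\Omega)x\|$. We may assume that $\tau=\|x\|^2+\|y\|^2$ is positive.

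*Step 1: identifying $\mathcal I$.* Let $\alpha,\beta$ be the marginals of $x,y$ on $\mathcal K$. Passing to complementary marginals gives

$$\eta(\alpha)=\eta(\mathbb EXX^\top),\qquad\eta(\alpha_\Omega)=\eta\big(\mathbb E\operatorname{vec}(X)\operatorname{vec}(X)^\top\big).$$

Thus $\Phi[X]=\eta(\alpha_\Omega)-\eta(\alpha)$, and likewise for $Y$. The concatenation is represented by $x\oplus y$, whose marginal on $\mathcal K$ is $\alpha+\beta$.

Take $\mathcal A=\mathbb C^2$ and $\rho=(\alpha\oplus\beta)/\tau$. When $\operatorname{tr}A=\tau$, we have $\eta(A/\tau)=\eta(A)/\tau+\log\tau$. The four logarithms in $I_\rho$ cancel, so

$$\tau I_\rho=\eta(\alpha_\Omega)+\eta(\beta_\Omega)+\eta(\alpha+\beta)-\eta(\alpha_\Omega+\beta_\Omega)-\eta(\alpha)-\eta(\beta)=\mathcal I.$$

Hence $\mathcal I\ge0$. Recovery gives a single channel $\mathcal R$ with

$$F(\alpha,\mathcal R(\alpha_\Omega))+F(\beta,\mathcal R(\beta_\Omega))\ge\tau e^{-\mathcal I/(2\tau)}\ge\tau-\mathcal I/2.\tag{3}$$

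*Step 2: a second copy of the variables.* Let $U:\Omega\to\mathcal E\otimes\mathcal K$ be a dilation of $\mathcal R$. Put $\mathcal P'=\mathcal P\otimes\mathcal V\otimes\mathcal E$ and $\mathcal Q'=\mathcal Q\otimes\mathcal V\otimes\mathcal E$, and define

$$x'=(I_{\mathcal P\otimes\mathcal V}\otimes U)x\in\mathcal P'\otimes\mathcal K,\qquad y'=(I_{\mathcal Q\otimes\mathcal V}\otimes U)y\in\mathcal Q'\otimes\mathcal K.$$

The original factor $\mathcal V$ now belongs to $\mathcal P'$ or $\mathcal Q'$, and the copy inside $\mathcal K$ is the one produced by $U$. Let $M'=M\otimes I_{\mathcal E}:\mathcal P'\to\mathcal Q'$. The maps $M$ and $U$ act on different factors and $U$ is an isometry. Omitting identity factors, we get

$$\|y'-M'x'\|=\|y-Mx\|.\tag{4}$$

The marginals of $x',y'$ on $\mathcal K$ are $\mathcal R(\alpha_\Omega)$ and $\mathcal R(\beta_\Omega)$. Alignment and (3) give isometries $J_x:\mathcal P\to\mathcal P'$ and $J_y:\mathcal Q\to\mathcal Q'$ with

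$$\|x'-J_xx\|^2+\|y'-J_yy\|^2\le2\tau-2(\tau-\mathcal I/2)=\mathcal I.\tag{5}$$

*Step 3: the shared map.* Set $W=J_y^*M'J_x:\mathcal P\to\mathcal Q$. Then $\|W\|\le B$ and $y-Wx=J_y^*(J_yy-M'J_xx)$. Therefore

$$\|y-Wx\|\le\|J_yy-y'\|+\|y'-M'x'\|+B\|x'-J_xx\|.$$

Equations (4) and (5) and the Cauchy–Schwarz inequality give the stated bound. Since $X$ and $Y$ are real, replacing $W$ by its entrywise real part increases neither its norm nor its error. □

### A.3 SUMMATION OVER SCALES

**Proposition 2 (Entropy budget).** *For a second-order stationary cycle sequence, $\Phi$ is subadditive and nonnegative.*

*Proof.* By stationarity, the quantity $\mathcal I$ of Proposition 1 equals $\mathcal I(n,m)$. This gives subadditivity.

By Herglotz's theorem, $\Gamma(s)=\int e^{is\theta}G(\theta)\,d\mu(\theta)$ for a probability measure $\mu$ and matrices $G(\theta)\succeq0$ of trace one. With $v(\theta)=(e^{it\theta})_{0\le t<n}$,

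$$T_n\otimes I_d-\Sigma_n=\int v(\theta)v(\theta)^*\otimes(I_d-G(\theta))\,d\mu(\theta)\succeq0.$$

The logarithm is operator monotone. Hence, for $s>0$,

$$\operatorname{tr}\big[\Sigma_n\log(\Sigma_n+sI)\big]\le\operatorname{tr}\big[\Sigma_n(\log(T_n+sI)\otimes I_d)\big]=\operatorname{tr}\big[T_n\log(T_n+sI)\big].$$

Letting $s\downarrow0$ gives $\Phi(n)\ge0$. □

*Proof of Theorem 1.* Part (a) is Proposition 1 applied to an optimal $M$ and divided by $\sqrt m$.

Put $\varphi_k=2^{-k}\Phi(2^k)$ and $\omega_k=\varphi_k-\varphi_{k+1}$. Proposition 2 gives $\omega_k\ge0$ and $\sum_k\omega_k\le\varphi_0=S$. Since $2^{-k}\mathcal I(2^k,2^k)=2\omega_k$, part (b) follows from (a).

For (c), let $n+m\le2^K$, put $u=2^K-n-m$, and set $\Phi(0)=0$. Subadditivity gives

$$\mathcal I(n,m)\le\Phi(n)+\Phi(m)+\Phi(u)-\Phi(2^K)=\sum_{v=n,m,u}\big(\Phi(v)-v\varphi_K\big).$$

Each of the three integers $v$ is less than $2^K$. Applying subadditivity to its binary expansion $v=\sum_ib_i2^i$ gives

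$$\Phi(v)-v\varphi_K\le\sum_{i<K}b_i2^i(\varphi_i-\varphi_K)=\sum_{j<K}\omega_j\,(v\bmod2^{j+1}).$$

For each $j<K$, the three residues sum to a multiple of $2^{j+1}$ that is less than $3\cdot2^{j+1}$. Their sum is thus at most $2^{j+2}$, and

$$\sum_{K\ge1}2^{-K}\max_{n+m\le2^K}\mathcal I(n,m)\le\sum_{j\ge0}\omega_j\sum_{K>j}2^{j+2-K}\le4S.$$

Every pair in the definition of $\Delta_K^*$ has $1/m\le2(1+a)2^{-K}$. Part (a) now gives (c). □

## B RANK REDUCTION AND CONSEQUENCES

**Proposition 3 (Truncating the shared map).** *Under the assumptions of Theorem 2,*

$$\sum_{k\ge0}\Big[e^{\rm sh}_{B,\lfloor\delta2^k\rfloor}(2^k,2^k)-e^{\rm sh}_B(2^k,2^k)\Big]^2\le12(1+B^2)\log(6/\delta).$$

*Proof.* Put $\lambda=1/\delta$ and

$$\Psi(n)=\int_0^\lambda\log\det(I+T_n/s)\,ds\ge0.$$

Then $\Psi(1)=\lambda\log(1+1/\lambda)+\log(1+\lambda)\le\log(6/\delta)$.

Fix $n=m$. Use an eigenbasis of $T_n$, with eigenvalues $a_i$, for both history and target. Let $Q=\mathbb E\,YX^\top$ be the off-diagonal block of $T_{2n}$, and put $R_s=(T_n+sI)^{-1/2}Q(T_n+sI)^{-1/2}$. The Schur complement formula gives

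$$2\Psi(n)-\Psi(2n)=-\int_0^\lambda\log\det(I-R_sR_s^\top)\,ds\ge\sum_{i,j}\int_0^\lambda\frac{Q_{ij}^2\,ds}{(a_i+s)(a_j+s)}.$$

Call row $i$ *low* if $a_i\le\lambda$. If $a_i=0$, row $i$ of $Q$ vanishes. For any other low row, restricting the integral to $[0,a_i]$ bounds it below by $Q_{ij}^2\log2/(a_i+a_j)$. Hence

$$G_n:=\sum_{i:\,0<a_i\le\lambda}\ \sum_j\frac{Q_{ij}^2}{a_i+a_j}\le\frac{2\Psi(n)-\Psi(2n)}{\log2},\qquad\sum_{k\ge0}2^{-k}G_{2^k}\le\frac{2\Psi(1)}{\log2}.\tag{6}$$

Let $W$ be an optimal shared map, and set its low rows to zero. This does not increase its norm. Since $\operatorname{tr}T_n=n$, at most $\lfloor\delta n\rfloor$ rows remain.

In the following sums, $i$ ranges over low rows. Put

$$E=\sum_ia_i,\qquad u=\sum_{i,j}W_{ij}^2a_j,\qquad v=\sum_{i,j}W_{ij}^2a_i\le B^2E.$$

The total squared error on these rows is $E$ after truncation and $E_0=E-2\sum_{i,j}W_{ij}Q_{ij}+u$ before it. By Cauchy–Schwarz,

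$$2\sum_{i,j}W_{ij}Q_{ij}\le2\sqrt{G_n(u+v)}\le G_n+u+2B\sqrt{G_nE}.$$

Thus $(\sqrt E-B\sqrt{G_n})^2\le E_0+(1+B^2)G_n$, which implies

$$\sqrt E\le\sqrt{E_0}+2\sqrt{(1+B^2)G_n}.$$

The other rows are unchanged, so $e$ increases by at most $2\sqrt{(1+B^2)G_n/n}$. Square, sum using (6), and note that $8/\log2<12$. □

*Proof of Theorem 2.* By the triangle inequality in $\ell^2$, Theorem 1(b) and Proposition 3, the left side of (2) is at most

$$(1+B^2)\Big(\sqrt{2\log d}+\sqrt{12\log(6/\delta)}\Big)^2\le14(1+B^2)\log(6d/\delta).\qquad\square$$

*Proof of Corollary 1.* Let $D(k,j)$ be the price at $L=H=2^k$ with $p=2^j$, for $j\le k$. The full error does not depend on $j$. The shared classes shrink as $j$ grows, because $W\otimes I_2$ has the same norm as $W$. So $D(k,j)$ is nondecreasing in $j$.

For real $x\ge1$, apply (1) with $j=\lfloor\gamma x\rfloor\le x/2$:

$$\sum_{x/2<k\le x}D(k,\lfloor\gamma k\rfloor)^2\le2(1+B^2)(\gamma x\log2+\log C).$$

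Summing over $x=K,K/2,K/4,\dots$ gives

$$\sum_{1\le k\le K}D(k,\lfloor\gamma k\rfloor)^2\le2(1+B^2)\big(2\gamma K\log2+(1+\log_2K)\log C\big).$$

Markov's inequality and $4\log2<3$ give the density bound. The shared problem depends only on $T_{2n}$, which has $2n-1$ free entries, and $n<2L^{1-\gamma}$. □

*Proof of Corollary 2.* Let $f$ be $B$-Lipschitz, and restrict it to the linear support of $X$. Put $M=\mathbb E\nabla f(X)$ on that subspace and zero on its orthogonal complement, so that $\|M\|\le B$. Gaussian integration by parts shows that $f(X)-M(X)$ is orthogonal in $L^2$ to every linear function of $X$. It is also orthogonal to $Y$, which is a linear function of $X$ plus independent centered noise. Hence

$$\|Y-f(X)\|_{L^2}^2=\|Y-M(X)\|_{L^2}^2+\|f(X)-M(X)\|_{L^2}^2,$$

and the two definitions of $e_B^{\rm full}$ agree. □

## C EXTREMAL SEQUENCES

This appendix proves Theorem 3. Throughout, $n=m=2^k$. We may increase the dimension by appending zero coordinates. If $T_{2n}=I$, then $e(W)^2=1+\|W\|_F^2/n$, so $e^{\rm sh}_B=1$.

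### C.1 A ROTATING PROFILE

*Proof of (a).* Let $P$ be the cyclic shift on $\mathbb R^d$, let $\xi\sim N(0,I/d)$, and put $Z_t=P^t\xi$. Then $\Gamma(s)=P^s/d$, so $T_{2n}=I$ whenever $2n\le d$. The forecast $\widehat Z_{n+t}=P^nZ_t$ is exact and has gain one. □

### C.2 PRESCRIBING THE LOSS AT EACH HORIZON

For a random frequency $\theta$ with finitely many values $\theta_b$ and probabilities $q_b$, give $Z_t$ the complex coordinates $\sqrt{q_b}\,\xi_be^{it\theta_b}$. Here the $\xi_b$ are independent standard circular Gaussians, and each complex coordinate counts as two real ones. Multiplying coordinate $b$ by $e^{in\theta_b}$ is an exact forecast of gain one. With $v(\theta)=(e^{it\theta})_{0\le t<n}$, a shared map of gain at most $B$ satisfies

$$n\,e(W)^2=\mathbb E_\theta\|e^{in\theta}v(\theta)-Wv(\theta)\|^2\ge n-2B\|Q\|_1,\qquad Q=\mathbb E_\theta\,e^{in\theta}v(\theta)v(\theta)^*.\tag{7}$$

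**Proposition 4 (One unresolved digit).** *If $\theta=\theta_0+\pi j/n$, with $\theta_0$ fixed and $j$ uniform on $\{0,\dots,J-1\}$, then $e(W)^2\ge1/2$ whenever $\|W\|\le B$.*

*Proof.* For $1\le s<2n$, put $s'=\min(s,2n-s)$. There are $s'$ entries $Q_{tu}$ with $n+t-u=s$, and each has modulus

$$\left|\frac{\sin(\pi Js/2n)}{J\sin(\pi s/2n)}\right|\le\min\Big(1,\frac n{Js'}\Big)\le\Big(\frac n{Js'}\Big)^{3/4}.$$

Thus $\|Q\|_F^2\le2(n/J)^{3/2}\sum_{s=1}^ns^{-1/2}\le4n^2J^{-3/2}$. Since $Q$ has rank at most $J$, we get $\|Q\|_1\le2nJ^{-1/4}\le n/(4B)$. Apply (7). □

*Proof of (b).* We use systematic sampling (Madow, 1949). Put $\Lambda=\lceil2\sum_k\varepsilon_k^2\rceil$, and lay half-open intervals of lengths $2\varepsilon_k^2$ end to end from $0$. Draw $u$ uniformly from $[0,1)$, and let $A$ be the set of $k$ whose interval meets $u+\mathbb Z$. Then $\Pr(k\in A)=2\varepsilon_k^2$ and $|A|\le\Lambda$. The set $A$ changes only when $u$ crosses an endpoint modulo one, so it takes at most $K+1$ values.

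With independent uniform digits $j_k\in\{0,\dots,J-1\}$, set

$$\theta=\sum_{k\in A}\pi j_k2^{-k}.$$

The resulting sequence has dimension at most $2(K+1)J^\Lambda$ and zero full error. At horizon $2^k$, condition the expectation in (7) on a set $A$ containing $k$ and on all digits other than $j_k$. Proposition 4 gives $e(W)^2\ge\frac12\Pr(k\in A)=\varepsilon_k^2$.

For the bound on $N$, take $\Lambda=\lfloor\log d/(4\log J)\rfloor\ge1$ and let $K=\lfloor\Lambda/(2\varepsilon^2)\rfloor$ terms equal $\varepsilon$. The dimension used is at most $2\Lambda J^\Lambda/\varepsilon^2\le J^{2\Lambda}/\varepsilon^2\le d$. Moreover, $K\ge\Lambda/(4\varepsilon^2)\ge\log d/(32\varepsilon^2\log J)$. □

### C.3 WEAK LEADING INDICATORS

*Proof of (c).* Put

$$R=\frac B{8\varepsilon}\ge1,\qquad\ell=\Big\lfloor\frac{\log d}{2\log(B/\varepsilon)}\Big\rfloor\ge1,\qquad K=\lfloor R^2\ell\rfloor+\ell-1.$$

Let $w_t$ be standard Gaussian white noise. For each $A\subseteq\{0,\dots,K-1\}$ of size $\ell-1$ or $\ell$, define the coordinate

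$$Z_t^A=\Big[2\binom K{|A|}\Big]^{-1/2}w_{t+\sum_{j\in A}2^j}.$$

The total variance is one. The number of coordinates is

$$\binom{K+1}\ell\le\big(e(1+R^2)\big)^\ell\le(B/\varepsilon)^{2\ell}\le d.$$

Every coordinate is white, so $e_B^{\rm sh}=1$ at every horizon.

Fix $k<K$. If $|A|=\ell-1$ and $k\notin A$, then

$$Z^A_{n+t}=\kappa Z_t^{A\cup\{k\}},\qquad\kappa^2=\frac{K-\ell+1}\ell\le R^2.$$

Forecast each such coordinate by $8\varepsilon\kappa Z_t^{A\cup\{k\}}$, and all others by zero. The map $A\mapsto A\cup\{k\}$ is injective, so the gain is $8\varepsilon\kappa\le B$. These coordinates carry variance $(K-\ell+1)/(2K)\ge1/4$, and their relative squared error is $(1-8\varepsilon)^2\le1-8\varepsilon$. Hence $e^{\rm full}_B\le\sqrt{1-2\varepsilon}\le1-\varepsilon$.

The price is therefore at least $\varepsilon$ at $K\ge R^2\ell/2$ horizons. The claim follows from $\ell\ge\log d/(4\log(B/\varepsilon))$. □

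### C.4 UNBOUNDED GAIN

*Proof of (d).* Let $Z_t$ be a normalized multiple of $(w_t,u_t)$, where $w_t$ is standard Gaussian white noise and $u_t=\sum_{j\ge0}c_jw_{t+2^j}$ with $c_j>0$. For $0\le t<n$,

$$u_t=c_kw_{n+t}+\sum_{j<k}c_jw_{t+2^j}+\zeta_t,\qquad\mathbb E\zeta_t^2=\sum_{j>k}c_j^2.$$

After the observed values $w_0,\dots,w_{n-1}$ are subtracted, this is a triangular system for $w_n,\dots,w_{2n-1}$. Its matrix $A_k$ has diagonal $c_k$ and depends only on $c_0,\dots,c_k$. With $\sigma=1/20$, we can therefore choose the $c_j$ inductively so small that

$$\sum_jc_j^2\le\sigma^2,\qquad\|A_k^{-1}\|^2\sum_{j>k}c_j^2\le\sigma^2\quad\text{for every }k.$$

Forecast $w$ by solving the system with $\zeta$ omitted, and forecast $u$ by zero. The error is at most $\sqrt2\,\sigma$. A shared forecaster predicts $w$ from its own past only, so its error is at least $(1+\sigma^2)^{-1/2}$. The difference exceeds $0.9$. □
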